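# Declawing a graph of large claws: limits of polyhedra and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** An induced subgraph isomorphic to $K_{1,d}$ is called a *$d$-claw*. The *$d$-Graph Declawing Problem* ($d$-GDP) asks for a minimum set of vertices meeting all $d$-claws of a graph. Its basic linear relaxation has integrality gap $d+1$, and we ask how much stronger formulations can gain. For every sufficiently large $d$, we prove that no family of polynomial-size linear relaxations has gap at most $d+1-d^{-1/24}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains this ratio either. Earlier lower bounds did not exceed $d$. Conversely, for every $d\ge3$, one polynomial-size family of inequalities lowers the gap to at most $d+1-1/(100d^6)$. Hence the best possible gap is $d+1-d^{-\Theta(1)}$ as $d$ grows. For $d=3$, we also show that the star, lantern, and binary star inequalities of Fragoso, de Sousa Filho, and Protti leave the worst-case gap equal to 4.

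**Keywords** Graph declawing problem · Induced stars · Integrality gap · Extended formulations · Hardness of approximation

## 1 Introduction

A *$d$-claw* of a graph $G$ is an induced subgraph isomorphic to $K_{1,d}$. It has one *center* and $d$ *leaves*. The *$d$-Graph Declawing Problem* ($d$-GDP) asks for a set $S\subseteq V(G)$ of minimum size, or minimum weight, such that $G-S$ has no $d$-claw. The cases $d=1$ and $d=2$ are Vertex Cover and Cluster Vertex Deletion. Larger values arise in scheduling: if every job uses fewer than $d$ resources, then the conflict graph has no $d$-claw (Halldórsson et al. 2003).

Fragoso et al. (2021) study the polytope of the case $d=3$. They strengthen the model with one inequality per claw by adding star, lantern, and binary star inequalities, and they compare the resulting models experimentally. We ask how much such strengthening can achieve in the worst case, for general $d$.

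The $d$-GDP is a vertex cover problem in a $(d+1)$-uniform hypergraph, so the ratio $d+1$ is immediate. Several related problems admit much better ratios. Aprile et al. (2023) obtain ratio 2 for $d=2$, and Kumar et al. (2014) obtain ratio $d$ on bipartite graphs. When the copies of $K_{1,d}$ need not be induced, Guruswami and Lee (2017) obtain ratio $O(\log d)$. For non-induced copies of a tree on $k\ge3$ vertices, Brüstle et al. (2020) obtain $k-1/2$.

Lower bounds are known under the Unique Games Conjecture. Bonomo-Braberman et al. (2020) exclude ratios below 2 for $d=3$. Hsieh et al. (2022) exclude ratios below $d-1$, and Mishra (2023) reports the bound $d$. The bound $d$ also follows by complementing the $K_d$-transversal instances of Guruswami and Lee (2017) and adding a heavy universal vertex. None of these results excludes a $d$-approximation for every $d\ge 2$.

We show that, for sufficiently large $d$, the best ratio lies between

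$$d+1-d^{-1/24}\qquad\text{and}\qquad d+1-\frac1{100\,d^6}.$$

In particular, it is not an integer. The statement is unconditional for polynomial-size linear relaxations. For polynomial-time algorithms, the lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The main step is a construction of graphs whose $d$-claws are exactly the hyperedges of a suitably labelled hypergraph of large girth. The construction needs $d$ to be very large, and we do not determine the best ratio for $d=3$.

Section 2 introduces the polytope and shows that the known inequalities do not reduce the worst-case gap. Section 3 presents inequalities that do. Section 4 contains the construction, and Section 5 derives the lower bounds. Section 6 concludes the work.

## 2 The $d$-declawing polytope

Throughout, $d\ge3$ is fixed and $k=d+1$. We identify a $d$-claw with its vertex set, and call a vertex set *free* if it contains no $d$-claw. We write $N[\cdot]$ for closed neighborhoods, $\alpha$ for the independence number, and $w(A)=\sum_{v\in A}w_v$. Let

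$$P_d(G)=\operatorname{conv}\{\chi^A \mid A\subseteq V(G)\text{ is free}\}.$$

We use the deletion variables $y=\mathbf 1-x$. The *claw inequalities* then read $y(A)\ge1$, for every $d$-claw $A$.

A *linear relaxation* for $G$ is a system of linear inequalities in $y$, and possibly further variables, whose projection on $y$ contains $\mathbf 1-P_d(G)$. Its *size* is the number of inequalities. Its *gap* is the least $\rho$ such that, for all $w\ge0$, the minimum weight of a deletion set is at most $\rho$ times the minimum of $w^Ty$ over the system. The system may depend on $G$ in any way. Relaxations for vertex cover in a hypergraph are defined likewise.

A *cycle* of length $\ell\ge2$ in a hypergraph is a cyclic alternating sequence of $\ell$ distinct vertices and $\ell$ distinct hyperedges, with consecutive terms incident. The *girth* is the least length of a cycle. A vertex set is *independent* if it contains no hyperedge.

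### 2.1 Inequalities with few centers

**Definition 1** For $g\ge1$, the relaxation $\mathcal F_g$ consists of all inequalities valid for $P_d(G[W])$, where $G[W]$ ranges over the triangle-free induced subgraphs whose $d$-claws have at most $g$ distinct centers.

Stars, lanterns, and binary stars are bipartite and have at most two claw centers. Thus, for $d=3$, $\mathcal F_2$ contains every inequality in the formulation of Fragoso et al. (2021).

**Theorem 1** *For all $d\ge3$ and $g\ge1$, the supremum of the gap of $\mathcal F_g$ over all graphs is $d+1$.*

*Proof* Deleting the vertices with $y_v\ge1/k$ shows that the gap is at most $k$.

Let $\varepsilon>0$. Take a $d$-uniform hypergraph $H$ of girth greater than $kg$ with $|V(H)|\le\varepsilon|E(H)|$ (Erdős and Hajnal 1966). Let $G$ be the intersection graph of its hyperedges. In any family of more than $|V(H)|$ hyperedges, some member has each of its vertices in another member. By the girth, these other members are distinct and pairwise disjoint, so they form the leaves of a $d$-claw. Hence every deletion set has at least $(1-\varepsilon)|V(G)|$ vertices.

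Let $G[W]$ be as in Definition 1. Since $G$ has no $(d+1)$-claw, $G[W]$ has maximum degree at most $d$. The union of its $d$-claws has at most $kg$ vertices. This union induces a forest, because an induced cycle of length at least four in $G$ yields a cycle of equal length in $H$.

Color the forest with $k$ colors so that no closed neighborhood repeats a color, and color the rest of $W$ arbitrarily. Each color class meets every $d$-claw of $G[W]$. Therefore $y=\mathbf 1/k$ satisfies $\mathcal F_g$, and the gap is at least $(1-\varepsilon)k$. □

### 2.2 Rounding

Both of our bounds use the following variant of the rounding arguments of Hochbaum (1983) and Aharoni et al. (1996).

**Lemma 1** *Let $y$ be a fractional vertex cover of a $k$-uniform hypergraph with weights $w\ge0$, and let $0<\beta\le1/2$. Put*

$$V^+=\Big\{v \;\Big|\; y_v\ge\frac1{k-\beta}\Big\},\qquad U=\Big\{v\;\Big|\;\frac{1-\beta}{k-\beta}\le y_v<\frac1{k-\beta}\Big\}.$$

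*Let $I\subseteq U$ be independent. Then:*

1. *$V^+\cup(U\setminus I)$ is a vertex cover.*
2. *If $w(I)\ge\beta w(U)$, this cover has weight at most $(k-\beta)w^Ty$.*

*Proof* 1. If a hyperedge misses $V^+$, each of its vertices has $y_v>1-\frac{k-1}{k-\beta}=\frac{1-\beta}{k-\beta}$. So the hyperedge lies in $U$, and it meets $U\setminus I$.

2. We have $w(V^+)\le(k-\beta)\sum_{v\in V^+}w_vy_v$ and $(1-\beta)w(U)\le(k-\beta)\sum_{v\in U}w_vy_v$. □

## 3 Elimination inequalities

**Definition 2** An *elimination triple* consists of $d$-claws $A,B,C$ such that $B\subseteq(A\cup C)\setminus\{z\}$ for some $z\in A\cap C$. The associated *elimination inequality* is

$$y(A)+y(C\setminus\{z\})\ge2.\tag{1}$$

**Lemma 2** *If $G$ has no elimination triple and $w\ge0$, then a free set of weight at least $w(V(G))/(100d^6)$ can be found in polynomial time.*

*Proof* We may assume that $w>0$. The graph has no $(d+1)$-claw, since omitting each of three leaves in turn would give an elimination triple.

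*Extracting cells.* Start with $V_1=V(G)$. While $V_i\ne\emptyset$, perform the following steps.

a) Choose $v_i\in V_i$ maximizing $\Delta_i=w(N[v_i]\cap V_i)$, and start from the set $N[v_i]\cap V_i$. As long as some vertex of the current set has closed neighborhood of weight less than $\Delta_i/d$ within that set, remove this neighborhood. The vertices used are independent, so there are at most $d$ removals. A nonempty set $Q_i$ remains, and $w(N[c]\cap Q_i)\ge\Delta_i/d$ for all $c\in Q_i$.

b) Call $o\in V(G)$ *$i$-light* if $w(N[o]\cap Q_i)<\Delta_i/(2d^2)$. For $c\in Q_i$ and a set $O$ of at most $d$ $i$-light vertices, put
$$W_i(c,O)=(N[c]\cap Q_i)\setminus N[O].$$
Each such set has weight at least $\Delta_i/(2d)$. Let $W_i$ be one with least independence number $j_i$, and let $X_i$ be a maximum independent set of $W_i$. Note that $1\le j_i\le d$.

c) The set $W_i$ is covered by $W_i^*=\{c\in W_i\mid X_i\subseteq N[c]\}$ and the sets $W_i\setminus N[p]$ with $p\in X_i$. The latter have independence number less than $j_i$. Let the *cell* $D_i$ be the heaviest of these $j_i+1$ sets. Then $w(D_i)\ge\Delta_i/(2d(d+1))$.

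d) Obtain $V_{i+1}$ from $V_i$ by removing $N[X_i]$ and every $o$ with $w(N[o]\cap Q_i)\ge\Delta_i/(2d^3)$. This removes $Q_i$. Since
$$\sum_{o\in V_i}w_o\,w(N[o]\cap Q_i)=\sum_{q\in Q_i}w_q\,w(N[q]\cap V_i)\le\Delta_i^2,$$
the removed weight is at most $(2d^3+d)\Delta_i$.

*Separating the cells.* Say that $o\in D_i$ *conflicts* with an index $\ell\ne i$ if $o\in N[X_\ell]$ or $o$ is not $\ell$-light. By d), this requires $\ell>i$.

The sets $X_\ell$ are disjoint and have no edges between them. So $o$ has at most $d$ conflicts of the first kind. Suppose it has conflicts $\ell_1<\dots<\ell_{d+1}$ of the second kind. For $p=d+1,\dots,1$, choose a neighbor of $o$ in $Q_{\ell_p}$ that is not adjacent to those already chosen. This is possible because, by d), each previous choice excludes weight less than $\Delta_{\ell_p}/(2d^3)$. We obtain a $(d+1)$-claw, a contradiction. Hence $o$ has at most $2d$ conflicts.

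Select each index independently with probability $1/(4d)$. Put $o\in D_i$ into a set $K$ if $i$ is selected and no index conflicting with $o$ is selected. This has probability at least $1/(8d)$. The method of conditional expectations finds a selection with

$$w(K)\ge\frac{w(V(G))}{8d\cdot2d(d+1)\cdot(2d^3+d)}\ge\frac{w(V(G))}{50d^6}.$$

*Splitting $K$.* Let $A\subseteq K$ be a $d$-claw with center $c\in D_i$. Let $J$ be its set of leaves in $D_i$, and $O$ the set of its other leaves. The vertices of $O$ are $i$-light and lie outside $N[X_i]$.

We claim that $|J|\ge j_i$. This is clear if $O=\emptyset$. Otherwise $c\notin W_i(c,O)$, so $O$ and $j_i$ independent vertices of $W_i(c,O)$ form an independent set of neighbors of $c$. Thus $|O|+j_i\le d$, as claimed.

It follows that $|J|=j_i$ and $D_i=W_i^*$. Moreover $c\notin X_i$: either $c$ has a neighbor in $O$, or $X_i$ is an independent subset of $N[c]$ of size $d$. Therefore $B=\{c\}\cup X_i\cup O$ is a $d$-claw.

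Suppose that some $z\in J$ is also the center of a $d$-claw in $K$. The same argument gives $z\notin X_i$ and a $d$-claw $C\supseteq\{z\}\cup X_i$. Then $A,B,C$ is an elimination triple, a contradiction.

Since $J\neq\emptyset$, the centers of $d$-claws of $G[K]$ form a free set. The remaining vertices of $K$ also form a free set, and we take the heavier of the two. □

**Theorem 2** *For every fixed $d\ge3$, the following hold:*

1. *The elimination inequalities are valid.*
2. *With the claw inequalities and $0\le y\le1$, they form a relaxation of size $O(|V(G)|^{2d+1})$ and gap at most $d+1-1/(100d^6)$.*
3. *A deletion set within this ratio can be found in polynomial time.*

*Proof* 1. Let $S$ be a deletion set. If $z\notin S$, then $S$ meets both $A$ and $C\setminus\{z\}$. If $z\in S$, then $z$ and a vertex of $S\cap B$ both contribute to (1).

2. An inequality is determined by $A$ and $C\setminus\{z\}$, which gives the size. Let $y$ be feasible, and apply Lemma 1 to the hypergraph of $d$-claws with $\beta=1/(100d^6)$. On $U$ we have $y_v<2/(2d+1)$, while the coefficients of (1) sum to $2d+1$. So $G[U]$ has no elimination triple, and Lemma 2 supplies the set $I$.

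3. Solve the relaxation and round as in item 2. □

## 4 Graphs with prescribed claws

We want to turn the hyperedges of a hypergraph into $d$-claws without creating any others. Placing a star on each hyperedge fails, since edges from different stars combine. We therefore label the vertices with words and add edges between vertices with similar words. The leaves of each star are split into $r$ pieces, and the words of the $i$-th piece agree with the center in coordinate $i$. The pieces are chosen so that any exchange of leaves for other neighbors of the center loses vertices.

In this section $d$ is sufficiently large. For an integer $r$, put

$$\lambda=\lceil\ln^2r\rceil,\qquad n=r^{11},\qquad N=n^{60},\qquad m=\lambda^{10}r^{90},\qquad\kappa=4\lambda r^3n^{-9}.$$

Take the largest $r$ with $\lambda r^2m\le d-1$. Let $a=\lfloor(d-1)/r\rfloor\ge\lambda rm$, and fix $a_1,\dots,a_r\in\{a,a+1\}$ with sum $d-1$. Then $d=r^{92+o(1)}$ and $\kappa=r^{-96+o(1)}$, so

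$$2k\kappa=d^{-1/23+o(1)}<d^{-1/24}.\tag{2}$$

We use two Chernoff bounds for a sum $Z$ of independent indicators. First, $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$. Second, $\Pr(Z\ge b)\le2^{-b}$ whenever $b\ge6\,\mathbb EZ$.

### 4.1 Words

**Definition 3** Two words of $[n]^r$, possibly equal, are *close* if they agree in at least ten coordinates. A *$j$-cube* is the set of words with prescribed values in $j$ given coordinates. For $\Omega\subseteq[n]^r$, the *layers* of $\Omega$ are the sets $\Pi(i,b)=\{t\in\Omega\mid t_i=b\}$. We write $\Gamma(J)$ for the set of words of $\Omega$ that are close to some word of $J$.

**Lemma 3** *Let $h=150$. There is a set $\Omega$ of $N$ words such that:*

1. *For $j\le11$, every $j$-cube contains at most $2Nn^{-j}$ words of $\Omega$.*
2. *Distinct words of $\Omega$ agree in fewer than $h$ coordinates.*
3. *If $A$ and $B$ are $m$-subsets of one layer, then some word of $A$ is close to some word of $B$.*

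*Proof* Draw $N$ independent uniform words. We show that each item holds with probability $1-o(1)$.

1. There are at most $12(rn)^{11}$ such cubes, and each has expected count at least $n^{49}$. The claim follows from the usual concentration of binomial variables.

2. The failure probability is at most $N^2(r/n)^h=r^{1320-1500}$. In particular, the drawn words are distinct.

3. Fix a coordinate $i$ and disjoint sets $A,B$ of $m$ draws each. Among the other coordinates, choose $\lambda$ disjoint blocks of size $b=\lfloor(r-1)/\lambda\rfloor$. Within one block, join two strings of $[n]^b$ if they agree in at least nine positions. Every string is joined to the same fraction $\eta\ge\binom b9n^{-9}(1-1/n)^b$ of all strings. Thus $m\eta=\Omega(\lambda)$, and so $m\eta\ge12$.

Reveal the strings of $A$ one at a time, and track the fraction of $[n]^b$ joined to a revealed string. While this fraction is below $1/2$, its next increment lies in $[0,\eta]$ and has mean at least $\eta/2$. So the increment is at least $\eta/4$ with conditional probability at least $1/3$. As $m/6\ge2/\eta$, the fraction reaches $1/2$ except with probability $e^{-m/24}$.

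Hence the probability that no string of $B$ is joined to one of $A$ is at most $e^{-m/24}+2^{-m}\le e^{-m/25}$. The blocks are independent, and $rN^{2m}e^{-\lambda m/25}=o(1)$. So, for all $i,A,B$, some pair agrees in nine coordinates other than $i$. Inside a layer $\Pi(i,\cdot)$, such a pair is close. If $A$ and $B$ intersect, the claim is trivial. □

Fix such a set $\Omega$, and put $u=Nn^{-10}$. We record two consequences:

$$|\Gamma(t)\cap\Pi(i,b)|\le2u/r\quad\text{if }t_i\ne b,\tag{3}$$

$$|\Gamma(t)\cap\Gamma(t')|\le2^{h+2}u\quad\text{for distinct }t,t'\in\Omega.\tag{4}$$

The set in (3) is covered by $r^{10}$ 11-cubes. For (4), take a word close to both $t$ and $t'$, and choose ten agreeing coordinates for each. If the two choices coincide, the word lies in one of at most $2^h$ 10-cubes. Otherwise it lies in one of at most $(2r)^{11}$ 11-cubes. Both bounds now follow from Lemma 3(1).

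### 4.2 Templates

**Definition 4** A *template* $(c;P_1,\dots,P_r)$ consists of a *center* $c\in\Omega$ and disjoint *pieces* $P_i\subseteq\Pi(i,c_i)\setminus\{c\}$ with $|P_i|=a_i$. Given a family of templates, two words are *partners* if one is the center of a template and the other lies in one of its pieces.

**Theorem 3** *There is a family $\mathcal T$ of templates such that:*

1. *Every $K\subseteq\Omega$ with $|K|\ge\kappa N$ contains all the words of some template.*
2. *Let $(c;P_1,\dots,P_r)\in\mathcal T$, and let $J\subseteq\Pi(i,c_i)$ with $1\le|J|\le m$. If every word of $J$ is close to $c$ or is a partner of $c$, then $|P_i\cap\Gamma(J)|>2|J|$.*
3. *Let $(c;P_1,\dots,P_r)\in\mathcal T$, $t\in\Omega$, and $Y\subseteq[r]$. At most $a|Y|/4$ words of $P_1\cup\dots\cup P_r$ agree with $t$ in ten or more coordinates of $Y$.*

*Proof* In Steps 1 and 2, fix $K\subseteq\Omega$ with $|K|\ge\kappa N$.

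*Step 1: choosing centers.* Call a layer $\Pi$ *rich* if $|K\cap\Pi|\ge\lambda r^2u$. The other layers contain at most $rn\cdot\lambda r^2u=\kappa N/4$ words of $K$ in total. For a rich layer $\Pi$, let $\mu_\Pi$ be the uniform distribution on $K\cap\Pi$.

Let $E_\Pi$ be a largest set $E\subseteq\Pi$ with $|E|\le2m$ and $\mu_\Pi(\Gamma(E))\le|E|/(8rm)$. Call its words *exceptional*. By Lemma 3(3), every $E\subseteq\Pi$ with $|E|\ge m$ has $\mu_\Pi(\Gamma(E))>1/2$. Hence $|E_\Pi|<m$ and $\mu_\Pi(\Gamma(E_\Pi))<1/(8r)$. By maximality,

$$\mu_\Pi(\Gamma(J))>\frac{|J|}{8rm}\quad\text{for all }J\subseteq\Pi\setminus E_\Pi\text{ with }1\le|J|\le m.\tag{5}$$

Call $t\in\Omega$ *heavy* for $\Pi$ if $\mu_\Pi(\Gamma(t))\ge1/r$. There are fewer than $2r$ heavy words. Otherwise, by (4), the union of $2r$ of the sets $\Gamma(t)$ would have measure at least $2-2r^2\cdot2^{h+2}/(\lambda r^2)>1$.

Call $c\in K$ a *candidate* if each of its $r$ layers $\Pi$ is rich, $c\notin\Gamma(E_\Pi)$, and $c$ is not heavy for $\Pi$. These three conditions exclude at most $|K|/4$, $|K|/8$, and $2r^2n$ words, respectively. So there are at least $\kappa N/2$ candidates.

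*Step 2: choosing pieces.* Let $c$ be a candidate, and write $\Pi_i=\Pi(i,c_i)$. For each $i$, form $P_i$ from $a_i$ independent draws from $\mu_{\Pi_i}$. With probability $1-o(1)$, all of the following hold.

a) *The draws are distinct and differ from $c$.* The failure probability is at most $d^2/u$.

b) *For every $i$ and every $J\subseteq\Pi_i\setminus E_{\Pi_i}$ with $1\le|J|\le m$, more than $2|J|$ draws of $P_i$ lie in $\Gamma(J)$.* By (5), the expected number exceeds $\lambda|J|/8$. The failure probability is at most $r\sum_{j\ge1}N^je^{-\lambda j/64}=o(1)$.

c) *Every 10-cube receives at most $a/r$ draws.* The expected number is at most $2r(a+1)/(\lambda r^2)\le4a/(\lambda r)$. The failure probability is at most $(rn)^{10}2^{-a/r}$.

d) *For every $t\in\Omega$, the set $\Gamma(t)$ receives at most $12ha$ draws.* We have $\mu_{\Pi_i}(\Gamma(t))\le1/r$ if $t_i\ne c_i$, by (3). The same holds if $t=c$, since $c$ is not heavy. By Lemma 3(2), fewer than $h$ indices $i$ remain. So the expected number is at most $h(a+1)\le2ha$, and the failure probability is at most $N2^{-12ha}$.

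Properties c) and d) imply item 3. For $|Y|\ge48h$, use d). For $1\le|Y|<48h$, property c) bounds the count by $\binom{48h}{10}a/r\le a/4$.

*Step 3: avoiding exceptional partners.* We now make one random choice that serves every $K$. For each $c\in\Omega$, make $n^{10}$ independent *trials*. A trial consists of $r$ lists, and the $i$-th list has $n^{20}$ independent uniform words of $\Pi(i,c_i)$.

Call two words *linked* if one occurs in a trial of the other. Each word is expected to occur $rn^{30}$ times in all lists together. So, with probability $1-o(1)$, every word is linked to at most $7rn^{30}$ words.

Given $K$ and a candidate $c$, call a trial of $c$ *successful* if, taking the first $a_i$ entries of the $i$-th list that lie in $K$, we obtain pieces satisfying a)–d). At least an $n^{-9}$ fraction of a rich layer lies in $K$, and $d\le n^9$. So these entries exist with probability $1-o(1)$. Given that they exist, they are distributed as in Step 2. Thus a trial succeeds with probability at least $1/2$.

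Let $q\ge\kappa N/2$ be the number of candidates. The probability that at least half of them have no successful trial is at most $2^q2^{-n^{10}q/2}\le4^{-N}$. There are at most $2^N$ sets $K$. We may therefore fix the trials so that the bound on links holds and every $K$ has at least $\kappa N/4$ candidates with a successful trial.

For a given $K$ there are at most $rnm$ exceptional words. They are linked to at most $7r^2n^{31}m<\kappa N/4$ words. Choose a candidate $c$ that has a successful trial and is linked to no exceptional word, and put the resulting template into $\mathcal T$. Do this for every $K$.

Items 1 and 3 hold by construction. Partners are linked, so no partner of the chosen $c$ is exceptional for its set $K$. No word of $E_{\Pi_i}$ is close to $c$, because $c$ is a candidate. Item 2 now follows from b). □

### 4.3 Template graphs

**Definition 5** A *lift* is a $k$-uniform hypergraph $L$ of girth greater than $d$, with the following additional data. Every vertex has a word in $\Omega$. Every hyperedge $e$ has a template $(c;P_1,\dots,P_r)\in\mathcal T$ and is partitioned into:

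- a *center* and a *twin*, two vertices that both have word $c$;
- sets $P_1(e),\dots,P_r(e)$, where the words map $P_i(e)$ bijectively onto $P_i$.

The *template graph* $G(L)$ has vertex set $V(L)$. Two vertices that share a hyperedge are adjacent if and only if one of them is its center. Two vertices that share no hyperedge are adjacent if and only if their words are close.

Two vertices share at most one hyperedge, so $G(L)$ is well defined.

**Theorem 4** *The $d$-claws of $G(L)$ are exactly the hyperedges of $L$.*

*Proof* Every hyperedge is a $d$-claw. Conversely, consider a $d$-claw with center $v$ and leaf set $I$. Let $c$ be the word of $v$, and let $I_i$ be the set of vertices of $I$ whose word lies in $\Pi(i,c_i)$. We begin with four facts.

a) *Two vertices of $I$ with close words share a hyperedge, and neither is its center.* This is the definition of $G(L)$. In particular, the words of $I$ are distinct. By Lemma 3(3), for any two disjoint $m$-subsets of $I_i$, some hyperedge meets both.

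b) *A vertex outside a hyperedge $e$ shares a hyperedge with at most one vertex of $e$.* Otherwise $L$ has a cycle of length two or three.

c) *If a hyperedge $e$ has $|I_i\cap e|\ge2m$, then $|I_i\setminus e|<m$.* Otherwise take $m$ vertices of $I_i\setminus e$. By b), at least $m$ vertices of $I_i\cap e$ share no hyperedge with any of them, contrary to a).

d) *For each $i$ there is a set $f_i$, either empty or a hyperedge, with $|I_i\setminus f_i|<8m$.* Suppose not. Then $|I_i|\ge8m$ and, by c), every hyperedge has fewer than $2m$ vertices in $I_i$. Since $|I_i|\le d$, the incidence graph between $I_i$ and the hyperedges is a forest. Remove a node so that every remaining component has at most half of $I_i$. If that node is a hyperedge, remove its vertices too. At least $3|I_i|/4$ vertices remain. So the components can be divided into two groups, each with at least $|I_i|/8\ge m$ vertices. No hyperedge meets both groups, contrary to a).

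Now partition $I$ as follows.

- $Z$ consists of the vertices with word $c$. By a), $|Z|\le1$.
- For $i\in[r]$, $O_i$ consists of the vertices $z$ such that, for some hyperedge $e$, one of $v,z$ is the center of $e$ and the other lies in $P_i(e)$. Then $O_i\subseteq I_i$, and its words are partners of $c$.
- $R$ consists of the remaining vertices. They share no hyperedge with $v$, so their words are close to $c$.

Call $i$ *occupied* if some hyperedge $e_i$ with center $v$ has $|I\cap P_i(e_i)|\ge2m$. Let $Y$ be the set of unoccupied coordinates.

*Occupied coordinates.* Let $i$ be occupied, and put $F_i=(O_i\setminus P_i(e_i))\cup(R\cap I_i)$. Then $F_i\subseteq I_i\setminus e_i$, so $|F_i|<m$ by c).

Suppose that $F_i\ne\emptyset$. By Theorem 3(2), more than $2|F_i|$ vertices of $P_i(e_i)$ have a word close to a word of $F_i$. By b), at most $|F_i|$ of them share a hyperedge with a vertex of $F_i$. The others have a neighbor in $F_i$, so they are not in $I$. In all cases, therefore,

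$$|O_i|+|R\cap I_i|=|I\cap P_i(e_i)|+|F_i|\le a_i,\tag{6}$$

and equality implies $P_i(e_i)\subseteq I$.

*Unoccupied coordinates.* Let $i\in Y$. If $v$ is the center of $f_i$, then $O_i\cap f_i\subseteq P_i(f_i)$ has fewer than $2m$ vertices. If $v$ is another vertex of $f_i$, it has only one neighbor in $f_i$. If $v\notin f_i$, then $|O_i\cap f_i|\le1$ by b). Hence d) gives

$$|O_i|<10m.\tag{7}$$

Let $R'$ be the set of vertices of $R$ that lie in no $I_i$ with $i$ occupied. Their words agree with $c$ only in coordinates of $Y$. Discard from $R'$ the vertices of $\bigcup_{i\in Y}(I_i\setminus f_i)$, of which there are at most $8m|Y|$. Discard also the vertices lying in two distinct hyperedges $f_i,f_j$ with $i,j\in Y$, of which there are at most $r|Y|$.

Each remaining vertex lies in exactly one hyperedge $f$ among the $f_i$ with $i\in Y$. Its word agrees with $c$ in at least ten coordinates of $Y_f=\{i\in Y\mid f_i=f\}$. By Theorem 3(3), and allowing for its center and twin, $f$ contains at most $a|Y_f|/4+2$ such vertices. The sets $Y_f$ are disjoint, so

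$$|R'|\le(8m+r+2+a/4)\,|Y|.\tag{8}$$

*Counting the leaves.* Adding (6), (7), and (8) gives

$$1+\sum_{i=1}^ra_i=|I|\le|Z|+\sum_{i\notin Y}a_i+(18m+r+2+a/4)\,|Y|.$$

Since $18m+r+2+a/4<a$, we must have $Y=\emptyset$, $Z=\{z\}$ for some vertex $z$, and equality in (6) for every $i$. Thus $P_i(e_i)\subseteq I$ for all $i$.

Apply Theorem 3(2) with $J=\{c\}$. At least three vertices of $P_i(e_i)$ have words close to $c$, the word of $z$. By a), each of them shares a hyperedge with $z$. By b), $z\in e_i$. So all the $e_i$ contain both $v$ and $z$. They are therefore one hyperedge, and this hyperedge is $\{v\}\cup I$. □

## 5 Lower bounds

### 5.1 Reduction from hypergraph vertex cover

Let $d$ be sufficiently large, and put $\rho=k-d^{-1/24}$. By (2), $\rho/k<1-2\kappa$. So we can fix $\beta=\beta(d)\in(0,1/2]$ with

$$\frac\rho{k-\beta}\le1-2\kappa-\beta|\mathcal T|.\tag{9}$$

The next lemma uses the standard random sparsification for obtaining large girth, as in Guruswami and Lee (2017).

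**Lemma 4** *Given a $k$-uniform hypergraph $H$, one can construct in randomized polynomial time a graph $G_H$ with vertex set $V(H)\times\Omega\times[M]$, for some $M$, such that the following hold with probability at least $2/3$:*

1. *If $S$ is a vertex cover of $H$, then $S\times\Omega\times[M]$ is a deletion set of $G_H$.*
2. *Let $w\ge0$ be weights on $V(H)$, and give $(v,t,j)$ the weight $w_v$. If $G_H$ has a deletion set with at most a $\rho/(k-\beta)$ fraction of the total weight, then $H$ has an independent set of weight at least $\beta w(V(H))$.*

*Proof* Give $(v,t,j)$ the word $t$, and call $\{v\}\times\{t\}\times[M]$ a *cloud*. Order each hyperedge of $H$ as $(v_0,\dots,v_d)$. List each template as $(t^0,\dots,t^d)$, where $t^0=t^1$ is its center and the other words are those of its pieces. A hyperedge and a template determine a tuple of $k$ disjoint clouds $\{v_i\}\times\{t^i\}\times[M]$. Put

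$$q=\max\{1,|E(H)||\mathcal T|\},\qquad\Delta=\lceil16k\kappa^{-k}\rceil,\qquad M=10d(q\Delta k^2)^d.$$

For each tuple, draw $\Delta M$ hyperedges independently, each with one uniform vertex from every cloud of the tuple.

The expected number of cycles of length $\ell$ is at most $(q\Delta M)^\ell k^{2\ell}M^{-\ell}$. So, with probability at least $9/10$, there are fewer than $M$ cycles of length at most $d$. Delete one hyperedge from each such cycle. The result is a lift $L$, and we set $G_H=G(L)$.

Fix a tuple and a subset of at least $\kappa M$ vertices in each of its clouds. The expected number of drawn hyperedges inside these subsets is at least $16kM$. So more than $M$ are drawn, except with probability $e^{-2kM}$. There are at most $q2^{kM}$ choices of a tuple and subsets. Hence, with probability at least $2/3$, every such choice contains a hyperedge of $L$. Assume that this is the case.

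1. Every hyperedge of $L$ projects onto a hyperedge of $H$. Apply Theorem 4.

2. We may assume that $w(V(H))>0$. Let $A$ be the complement of the deletion set. Call $v$ *dense* if $A$ contains at least a $2\kappa$ fraction of $\{v\}\times\Omega\times[M]$. By (9), the dense vertices have weight at least $\beta|\mathcal T|\,w(V(H))$.

For a dense $v$, at least $\kappa N$ of its clouds contain at least $\kappa M$ vertices of $A$. By Theorem 3(1), the words of these clouds contain a template, and we assign $v$ to one such template. The vertices assigned to a given template are independent in $H$, since otherwise $A$ would contain a hyperedge of $L$. The heaviest of these $|\mathcal T|$ classes has the required weight. □

### 5.2 Relaxations and algorithms

We use two known results on vertex cover in $k$-uniform hypergraphs. In both, $k\ge4$ and $\varepsilon>0$ are fixed.

**(A)** There is no polynomial $p$ such that every $k$-uniform hypergraph $H$ has a linear relaxation of size at most $p(|V(H)|)$ and gap at most $k-\varepsilon$ (Bazzi et al. 2019).

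**(B)** It is NP-hard to approximate the minimum weight of a vertex cover within a factor $k-\varepsilon$ (Karthik C. S. and Minzer 2026).

Statement (B) was first obtained by Khot and Regev (2008) under the Unique Games Conjecture, a proof of which is given in a preprint of OpenAI (2026). By the usual scaling of weights and duplication of vertices, (B) also holds for unit weights.

**Theorem 5** *For every sufficiently large fixed $d$, and $\rho=d+1-d^{-1/24}$, the following hold:*

1. *There is no polynomial $p$ such that every graph $G$ has a linear relaxation of the $d$-GDP with size at most $p(|V(G)|)$ and gap at most $\rho$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates the optimum value of the unweighted $d$-GDP within a factor $\rho$.*

*Proof* 1. Suppose that $p$ exists. Given $H$, fix a graph $G_H$ with both properties of Lemma 4, and take its relaxation. Substitute one variable $y_v$ for all the variables $y_{(v,t,j)}$. Add the inequalities $y\ge0$ and $y(e)\ge1$ for $e\in E(H)$. By Lemma 4(1), this is a polynomial-size relaxation of vertex cover in $H$.

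Let $y$ be feasible, let $w\ge0$, and define $U$ as in Lemma 1. Give $(v,t,j)$ weight $w_v$ if $v\in U$, and weight zero otherwise. Since $y_v<1/(k-\beta)$ on $U$, the gap bound yields a deletion set of $G_H$ with at most a $\rho/(k-\beta)$ fraction of this weight.

By Lemma 4(2), $U$ contains an independent set of weight at least $\beta w(U)$. By Lemma 1, $H$ has a vertex cover of weight at most $(k-\beta)w^Ty$. This contradicts (A).

2. Suppose that such an algorithm exists. Let $H$ have unit weights and minimum vertex cover size $\tau$. Compute an optimal fractional cover $y$, of value $\tau^*\le\tau$, and define $V^+$ and $U$ as in Lemma 1. Construct $G=G_{H[U]}$, and compute a number $z$ between the optimum of $G$ and $\rho$ times that optimum. With probability at least $2/3$, both items of Lemma 4 hold.

If $z\le\rho|V(G)|/(k-\beta)$, then Lemmas 4(2) and 1 give $\tau\le(k-\beta)\tau^*$. In this case, output $(k-\beta)\tau^*$.

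Otherwise the optimum of $G$ exceeds $|V(G)|/(k-\beta)$, and Lemma 4(1) gives $|U|<(k-\beta)\tau$. Put $\sigma=y(V^+)$. The cover $V^+\cup U$ has size at most $k\sigma+(k-\beta)\tau$. The cover $\{v\mid y_v\ge1/k\}$ has size at most $k\tau-\beta\sigma$. Output the smaller of the two sizes. Comparing $\sigma$ with $\beta\tau/(2k)$ shows that it is at most $(k-\beta^2/(2k))\tau$.

In both cases the output lies between $\tau$ and $(k-\beta^2/(2k))\tau$. By (B), $\mathrm{NP}\subseteq\mathrm{BPP}$. □

Item 2 also rules out gap $\rho$, under the same assumption, for relaxations of exponential size whose optimum can be computed in polynomial time, for example through exact separation.

## 6 Conclusions

We studied how much the claw model of the declawing problem can be strengthened in the worst case. Inequalities supported on triangle-free subgraphs with boundedly many centers, such as stars, lanterns, and binary stars, leave the gap at $d+1$. The elimination inequalities reduce it by at least $1/(100d^6)$ for every $d\ge3$. For sufficiently large $d$, no polynomial-size relaxation reduces it by $d^{-1/24}$, and the same holds for polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

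We have not optimized either exponent. Our results also leave open the least $d\ge3$ for which the ratio $d$ is out of reach, and in particular whether the case $d=3$ admits ratio 3.

## References

- Aharoni R, Holzman R, Krivelevich M (1996) On a theorem of Lovász on covers in $r$-partite hypergraphs. Combinatorica 16(2):149–174
- Aprile M, Drescher M, Fiorini S, Huynh T (2023) A tight approximation algorithm for the cluster vertex deletion problem. Math Program 197:1069–1091
- Bazzi A, Fiorini S, Pokutta S, Svensson O (2019) No small linear program approximates vertex cover within a factor $2-\varepsilon$. Math Oper Res 44(1):147–172. Hypergraph result: arXiv:1503.00753, Sect. 6
- Bonomo-Braberman F, Nascimento JR, Oliveira FS, Souza US, Szwarcfiter JL (2020) Linear-time algorithms for eliminating claws in graphs. arXiv:2004.05672
- Brüstle N, Elbaz T, Hatami H, Kocer O, Ma B (2020) Approximation algorithms for hitting subgraphs. arXiv:2011.14450
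- Erdős P, Hajnal A (1966) On chromatic number of graphs and set-systems. Acta Math Acad Sci Hungar 17:61–99
- Fragoso FC, de Sousa Filho GF, Protti F (2021) Declawing a graph: polyhedra and Branch-and-Cut algorithms. J Comb Optim 42:85–124
- Guruswami V, Lee E (2017) Inapproximability of $H$-transversal/packing. SIAM J Discrete Math 31(3):1552–1571
- Halldórsson MM, Kortsarz G, Shachnai H (2003) Sum coloring interval and $k$-claw free graphs with application to scheduling dependent jobs. Algorithmica 37:187–209
- Hochbaum DS (1983) Efficient bounds for the stable set, vertex cover and set packing problems. Discrete Appl Math 6(3):243–254
- Hsieh SY, Le HO, Le VB, Peng SL (2022) On the $d$-claw vertex deletion problem. arXiv:2203.06766
- Karthik C. S., Minzer D (2026) Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775
- Khot S, Regev O (2008) Vertex cover might be hard to approximate to within $2-\varepsilon$. J Comput Syst Sci 74(3):335–349
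- Kumar M, Mishra S, Safina Devi N, Saurabh S (2014) Approximation algorithms for node deletion problems on bipartite graphs with finite forbidden subgraph characterization. Theor Comput Sci 526:90–96
- Mishra S (2023) On minimum $t$-claw deletion in split graphs. arXiv:2306.13306
- OpenAI (2026) The Unique Games Theorem. Preprint, github.com/openai/math
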